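# A short proof of principled sure independence screening for Cox models, with a corrected signal assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

Principled sure independence screening retains the covariates whose marginal Cox Wald statistics exceed a normal quantile. Zhao and Li (2012) state two guarantees for it: an exponential bound on the probability of missing an important covariate, and a false positive rate at most $O(n^{-1/2})$ above the nominal level. We give short proofs based on a deterministic comparison of the Wald statistic with the score at zero. The only substantial results quoted are Hoeffding's inequality and the Berry–Esseen theorem for independent sums. The false positive theorem is proved at full strength. The sure screening theorem is false under its stated hypotheses, as we show by a counterexample. We prove its full conclusion under the signal bound on which the original argument relies, with explicit constants and no lower bound on the information or the at-risk probability.

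KEYWORDS: Cox model; sure independence screening; Wald statistic; score statistic; false positive rate; counterexample.

RUNNING TITLE: A short proof of principled screening

## 1 Introduction

Survival studies in genomics often record far more covariates than patients, and their analysis commonly begins by testing one covariate at a time. This step should keep the important covariates while discarding most of the rest. Fan and Lv (2008) proved such guarantees for linear models, and Fan and Song (2010) for generalized linear models.

For censored outcomes, Zhao and Li (2012) proposed principled sure independence screening (PSIS), which thresholds marginal Cox Wald statistics. Their sure screening argument combines the theory of misspecified Cox models (Struthers and Kalbfleisch, 1986), an asymptotic expansion of the score (Lin and Wei, 1989), symmetrization, and an empirical process inequality (Massart, 2000). Their false positive argument uses two martingales and an extension of the Edgeworth analysis of Gu (1992).

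Later work has taken two directions. Hong et al. (2018) studied conditional screening under similar hypotheses. Their bound, in the arXiv version, concerns unstandardized estimates and has an additive error term with no stated rate. Gorst-Rasmussen and Scheike (2013) and Zhao and Li (2011, 2014) screened with the score at zero. This gives the simplest theory we know of, since nothing has to be estimated, but it is a theory for a different procedure.

Two difficulties therefore remain for PSIS itself. First, a large score need not produce a large Wald statistic, because the information can collapse at the estimate (Hauck and Donner, 1977). Second, the original sure screening argument uses an unproved assertion about the signs of two covariances.

We resolve the first difficulty with a deterministic inequality, which shows that the collapse cannot occur when the score of the true joint model is small. The second difficulty cannot be removed, because both the assertion and the theorem that depends on it are false in general. Our sure screening theorem accordingly has the original conclusion and one corrected hypothesis. The false positive theorem needs no correction.

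Section 2 reviews PSIS. Section 3 explains our approach and states the results, Section 4 presents the counterexample, and Section 5 is a discussion. The assumptions and proofs are collected in the Appendix.

## 2 Principled sure independence screening in the Cox model

Consider $n$ independent and identically distributed subjects with centered covariates $\mathbf Z_i=(Z_{i1},\dots,Z_{ip_n})$. The survival time $T_i$ has hazard

$$\lambda_0(t)\exp(\boldsymbol\alpha_0^T\mathbf Z_i),\tag{1}$$

and the censoring time $C_i\le\tau$ is independent of $T_i$ given $\mathbf Z_i$. Put $X_i=\min(T_i,C_i)$, $\delta_i=1\{T_i\le C_i\}$ and $Y_i(t)=1\{X_i\ge t\}$. We drop $i$ for a generic subject. The important covariates form the set $\mathcal M=\{j:\alpha_{0j}\ne0\}$, of size $s_n$. Throughout, $K$ bounds $|Z_{ij}|$ and $L$ bounds $\|\boldsymbol\alpha_0\|_1$.

Let $\mathcal D=\{k:\delta_k=1\}$ index the failures, and let $R_k=\{i:X_i\ge X_k\}$ be the risk sets. The marginal score and information are

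$$U_j(\beta)=\sum_{k\in\mathcal D}\left\{Z_{kj}-\frac{\sum_{i\in R_k}Z_{ij}e^{\beta Z_{ij}}}{\sum_{i\in R_k}e^{\beta Z_{ij}}}\right\},\qquad I_j(\beta)=-U_j'(\beta).$$

Write $u_j$ for the population version of $U_j/n$, defined in Section 3.1, and $\beta_{0j}$ for its root. If $U_j$ has a unique root $\hat\beta_j$, set $W_j=I_j(\hat\beta_j)^{1/2}|\hat\beta_j|$. Otherwise set $W_j=0$. For a fixed $f>0$ with $q_n=f/p_n<1$, PSIS retains

$$\hat{\mathcal M}=\{j:W_j\ge\gamma_n\},\qquad\gamma_n=\Phi^{-1}(1-q_n/2).$$

We refer to the manuscript version of Zhao and Li (2012), whose hypotheses are Conditions 1–5 and Assumptions 1–3. Its signal hypothesis, Assumption 2, is

$$\min_{j\in\mathcal M}|\operatorname{cov}(Z_j,\delta)|\ge c_1n^{-\kappa},\tag{2}$$

with $c_1>0$ and $0\le\kappa<1/2$. The proof of Theorem 3 there asserts that

$$\operatorname{cov}(Z_j,\delta)\operatorname{cov}\{Z_j,Y(t)\}\le0\qquad(j\in\mathcal M,\ 0\le t\le\tau),\tag{3}$$

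and uses this to pass from (2) to

$$\min_{j\in\mathcal M}|u_j(0)|\ge c_1n^{-\kappa}.\tag{4}$$

The sure screening argument then rests on (4). We call (4) Assumption 2′. It is also the signal assumption adopted for score screening by Zhao and Li (2011, 2014).

## 3 Screening guarantees from the score at zero

### 3.1 Method

For a positive weight $w=w(\mathbf Z)$, write $w_i=w(\mathbf Z_i)$ and define

$$U_j^w=\sum_{k\in\mathcal D}\left\{Z_{kj}-\frac{\sum_{i\in R_k}w_iZ_{ij}}{\sum_{i\in R_k}w_i}\right\},$$

$$u_j^w=E[\delta\{Z_j-e_j^w(X)\}],\qquad e_j^w(t)=\frac{E\{wZ_jY(t)\}}{E\{wY(t)\}}.$$

The weight $e^{\beta Z_j}$ gives $U_j(\beta)$ and defines $u_j(\beta)$. We need probability bounds for only two weights. One is $w=1$, which gives $U_j(0)$. The other is proportional to the true relative risk, and gives a component of the joint score at $\boldsymbol\alpha_0$.

The argument has three steps.

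1. Compare $W_j$ with these two scores by deterministic inequalities.
2. For $j\in\mathcal M$, bound both scores by Hoeffding's inequality.
3. For $j\notin\mathcal M$, condition on the outcomes, so that $U_j(0)$ becomes a sum of independent variables.

### 3.2 Theoretical properties

The first result holds for every dataset and does not require model (1).

**Theorem 1** *Suppose that $|Z_{ij}|\le K$ and $1\le w_i\le\rho$ for all $i$.*

*(a) If $|U_j(0)|>2\rho|U_j^w|$, then $\hat\beta_j$ exists and*

$$W_j\ge\frac{|U_j(0)|}{2K\rho^2\sqrt n}.$$

*(b) If $W_j\ge\gamma>0$, then $|U_j(0)|\ge\gamma I_j(0)^{1/2}-2K\gamma^2$.*

Part (a) is the main new step. It removes the need for a tail bound on $\hat\beta_j$, and leaves only scores with fixed weights to be controlled.

**Theorem 2** *Under Assumption 1, if $1\le w\le\rho$, then for all $x>0$,*

$$P\left(|U_j^w-nu_j^w|>10K\rho x\sqrt n\right)\le2(n+1)e^{-x^2/2}.$$

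Related bounds appear in Gorst-Rasmussen and Scheike (2013) for $w=1$ and in Huang et al. (2013, Lemma 3.3) for the true weight. We prove one bound covering both.

The next result relates Assumption 2′ to the original hypotheses. It is not needed for the proofs of Theorems 4 and 5.

**Theorem 3** *Under Assumption 1 the following statements hold.*

*(a) Together, (2) and (3) imply Assumption 2′.*

*(b) Inequality (3) holds if $C$ is independent of $\mathbf Z$ and, for each $j\in\mathcal M$, either $E(Z_j\mid\boldsymbol\alpha_0^T\mathbf Z)$ is monotone or $Z_j$ is independent of the other important covariates.*

*(c) If $|\beta_{0j}|\ge c_2n^{-\kappa}$ and $-u_j'(\beta_{0j})\ge H$ for all $j\in\mathcal M$, where $c_2,H>0$, then Assumption 2′ holds with $c_1=Hc_2e^{-2Kc_2}$.*

Parts (a) and (b) follow ideas of Zhao and Li (2012) and Gorst-Rasmussen and Scheike (2013). We now state the two guarantees, with their original numbers.

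**Theorem 4 (Sure screening property)** *Suppose that Condition 3 and Assumptions 1 and 2′ hold, and put $c_0=c_1/(40Ke^{4KL})$. Whenever $\log(1/q_n)\le100c_0^2n^{1-2\kappa}$,*

$$P(\mathcal M\subseteq\hat{\mathcal M})\ge1-4(n+1)s_n\exp(-c_0^2n^{1-2\kappa}/2).$$

*In particular, if $\log p_n=O(n^{1/2-\kappa})$, or merely $\log p_n=o(n^{1-2\kappa})$, then for $c_3=c_0^2/4$ and all large $n$,*

$$P(\mathcal M\subseteq\hat{\mathcal M})\ge1-s_n\exp(-c_3n^{1-2\kappa}).$$

**Theorem 5 (False positive control property)** *Under Condition 5 and Assumptions 1 and 3, there is a constant $c_4$, not depending on $n$, $p_n$ or $q_n$, such that*

$$E\left(\frac{|\hat{\mathcal M}\cap\mathcal M^c|}{|\mathcal M^c|}\right)\le q_n+c_4n^{-1/2}.$$

The restriction to large $n$ in Theorem 4 is implicit in the original statement, since nothing is retained when $n=1$. Theorem 4 does not use Conditions 1, 2, 4 and 5 or Assumption 3.

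## 4 Analysis of a counterexample

Gorst-Rasmussen and Scheike (2013) noted that the population score shrinks when the association between a covariate and survival changes direction over time. We make this cancellation exact within model (1), while preserving (2).

Let $\xi,Z_1,Z_3,\dots,Z_{p_n}$ be independent and uniform on $\{-1,1\}$, and let $Z_2=\xi\,1\{Z_1=1\}$. Take

$$\lambda(t;\mathbf Z)=\exp(\alpha Z_1+Z_2),\qquad C=\tau=1/3,\qquad p_n=\lceil\exp(n^{1/4})\rceil,\qquad f=1.$$

With $\kappa=1/4$ we have $\log p_n=O(n^{1/2-\kappa})$.

**Theorem 6** *For some $\alpha\in(-1,0)$, this model satisfies Conditions 1–5 and Assumptions 1–3, but $\beta_{01}=0$ and $P(\mathcal M\subseteq\hat{\mathcal M})\to0$.*

Thus Theorems 1, 3 and 4 of the manuscript do not hold under its stated hypotheses. The example has only two important covariates, all its covariates are uncorrelated, and censoring occurs only at the end of the study.

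## 5 Discussion

Theorem 1 makes sure screening with the Cox Wald statistic almost as easy to justify as screening with the score. The proofs need no consistency theorem, asymptotic linearization, empirical process bound, martingale theory or Edgeworth expansion. They also establish the existence of $\hat\beta_j$, for $j\in\mathcal M$, with the required probability.

The correction to the signal assumption concerns what PSIS can detect. Association with the event indicator is not enough, because the marginal partial likelihood averages effects over time and these can cancel. In the settings of Theorem 3(b) there is no cancellation, and the original assumption (2) suffices.

We have not optimized the constants. Theorem 1(a) uses bounded covariates and bounded relative risks, so unbounded designs would need a further argument.

## References

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electronic Journal of Statistics* **4,** 384–414.

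Callaert, H. and Veraverbeke, N. (1981). The order of the normal approximation for a Studentized U-statistic. *The Annals of Statistics* **9,** 194–200.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Ser. B* **70,** 849–911.

Fan, J. and Song, R. (2010). Sure independence screening in generalized linear models with NP-dimensionality. *The Annals of Statistics* **38,** 3567–3604.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edition. Wiley, New York.

Gorst-Rasmussen, A. and Scheike, T. (2013). Independent screening for single-index hazard rate models with ultrahigh dimensional features. *Journal of the Royal Statistical Society, Ser. B* **75,** 217–245. arXiv:1105.3361.

Gu, M. (1992). On the Edgeworth expansion and bootstrap approximation for the Cox regression model under random censorship. *Canadian Journal of Statistics* **20,** 399–414.

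Hauck, W. W. and Donner, A. (1977). Wald's test as applied to hypotheses in logit analysis. *Journal of the American Statistical Association* **72,** 851–853.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58,** 13–30.

Hong, H. G., Kang, J., and Li, Y. (2018). Conditional screening for ultra-high dimensional covariates with survival outcomes. *Lifetime Data Analysis* **24,** 45–71. arXiv:1603.06145.

Huang, J., Sun, T., Ying, Z., Yu, Y., and Zhang, C.-H. (2013). Oracle inequalities for the lasso in the Cox model. *The Annals of Statistics* **41,** 1142–1165.

Lin, D. Y. and Wei, L. J. (1989). The robust inference for the Cox proportional hazards model. *Journal of the American Statistical Association* **84,** 1074–1078.

Massart, P. (2000). About the constants in Talagrand's concentration inequalities for empirical processes. *The Annals of Probability* **28,** 863–884.

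Peto, R. and Peto, J. (1972). Asymptotically efficient rank invariant test procedures. *Journal of the Royal Statistical Society, Ser. A* **135,** 185–207.

Struthers, C. A. and Kalbfleisch, J. D. (1986). Misspecified proportional hazard models. *Biometrika* **73,** 363–369.

Zhao, S. D. and Li, Y. (2011). Sure screening for estimating equations in ultra-high dimensions. arXiv:1110.6817.

Zhao, S. D. and Li, Y. (2012). Principled sure independence screening for Cox models with ultra-high-dimensional covariates. *Journal of Multivariate Analysis* **105,** 397–411. Manuscript version: public.websites.umich.edu/~yili/psis.pdf.

Zhao, S. D. and Li, Y. (2014). Score test variable screening. *Biometrics* **70,** 862–871.

## A Appendix

We quote two results about independent random variables $\xi_1,\dots,\xi_m$.

*Hoeffding's inequality* (Hoeffding, 1963). If $|\xi_i|\le M$, then for $x>0$,

$$P\left\{\left|\sum_i(\xi_i-E\xi_i)\right|>Mx\sqrt m\right\}\le2e^{-x^2/2}.$$

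*The Berry–Esseen theorem* (Feller, 1971, Section XVI.5). If $E\xi_i=0$ and $s^2=\sum_iE\xi_i^2>0$, then

$$\sup_t\left|P\left(\sum_i\xi_i\ge t\right)-\{1-\Phi(t/s)\}\right|\le6s^{-3}\sum_iE|\xi_i|^3.$$

When $j$ is fixed we suppress it and write $z_i=Z_{ij}$. Sums over $k$ run over $\mathcal D$. Put $r_k=|R_k|$. Under (1), a failure time almost surely differs from every other observed time, so the $r_k$ are distinct integers in $\{1,\dots,n\}$.

Let $\pi_{ki}(\beta)$ be the probabilities on $R_k$ proportional to $e^{\beta z_i}$. Let $m_k(\beta)$ and $v_k(\beta)$ be the corresponding mean and variance of $z_i$. Then

$$U(\beta)=\sum_k\{z_k-m_k(\beta)\},\qquad I(\beta)=\sum_kv_k(\beta).$$

Since $v_k'$ is the third central moment and $|z_i-m_k|\le2K$,

$$|I'(\beta)|\le2KI(\beta),\qquad\text{and hence}\qquad I(\beta')\le e^{2K|\beta'-\beta|}I(\beta).\tag{5}$$

The same calculation applies to $-u'$. Bounds of this type are well known; see Bach (2010) and Huang et al. (2013, Lemma 3.2).

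### A.1 Assumptions

We keep the numbering of Zhao and Li (2012). Constants do not depend on $n$ or $j$.

**Condition 3** *$\|\boldsymbol\alpha_0\|_1\le L$.*

**Condition 5** *For some $H>0$, one of the following holds for all $j$.*

*(S) Outside an event of probability $O(n^{-1/2})$, uniformly in $j$, we have $|U_j(\hat\beta_j)-U_j(\beta_{0j})|\ge nH|\hat\beta_j-\beta_{0j}|$.*

*(P) $-u_j'(\beta_{0j})\ge H$.*

Zhao and Li state the inequality in (S) without mentioning an exceptional event, and justify it for large $n$ by (P). Some exceptional event must be allowed. With positive probability there are no failures, and then $\hat\beta_j$ is undefined. Moreover, any sample with fewer than $nH/K^2$ failures has $I_j<nH$ everywhere. We prove Theorem 5 under either reading, and the counterexample satisfies both.

**Assumption 1** *The covariates are constant in time and $|Z_{ij}|\le K$.*

**Assumption 2** *Inequality (2) holds.*

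**Assumption 2′** *Inequality (4) holds.*

**Assumption 3** *Each $Z_j$ with $j\notin\mathcal M$ is independent of the pair $((Z_l)_{l\in\mathcal M},C)$.*

The original Assumption 2 has $E(\delta\mid\mathbf Z)$ in place of $\delta$, which gives the same covariance.

The remaining conditions are needed only to check the counterexample. Condition 1 asks that $n^{-1}\sum_iY_i(t)e^{\beta Z_{ij}}$ converge in probability to its mean, uniformly over follow-up times $t\le\tau$ and over $\beta$ near $\beta_{0j}$. That mean must be bounded above and away from zero, and $E\{Z_jY(t)e^{\beta Z_j}\}$ must be bounded. Condition 2 is $E(\delta Z_j^2)<\infty$. Condition 4 is $P(\delta=1)>0$ together with $\int_0^\tau\lambda_0(t)\,dt<\infty$.

### A.2 Proof of Theorem 1

For (a), we split the deviations from the fitted risk-set means into positive and negative parts and compare the two totals.

Changing the sign of $z$ if necessary, assume $U(0)>0$. Then $z$ is nonconstant on some risk set, so $U$ is strictly decreasing. As $\beta\to\infty$ we have $m_k(\beta)\to\max_{i\in R_k}z_i$, so $U(\infty)\le0$. Thus $U$ has a unique root $\beta\in(0,\infty]$. Write $m_k=m_k(\beta)$ and set

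$$a=\sum_k\frac1{r_k}\sum_{i\in R_k}(z_i-m_k)_+,\qquad b=\sum_k\frac1{r_k}\sum_{i\in R_k}(m_k-z_i)_+.$$

Then $b-a=U(0)-U(\beta)=U(0)$, and in particular $b\ge U(0)>0$.

The weights $w_i/\sum_{l\in R_k}w_l$ lie between $1/(\rho r_k)$ and $\rho/r_k$. Since $\sum_kz_k=\sum_km_k$,

$$-U^w=\sum_k\frac{\sum_{i\in R_k}w_i(z_i-m_k)}{\sum_{i\in R_k}w_i}\le\rho a-b/\rho.$$

By hypothesis $\rho|U^w|\le b/2$, so

$$b\le2\rho^2a.\tag{6}$$

Hence $a>0$. This excludes $\beta=\infty$, where $a=0$, so $\beta=\hat\beta$ is finite.

Next, $\sum_{i\in R_k}(z_i-m_k)e^{\beta z_i}=0$, and each exponential lies in $[e^{-K\beta},e^{K\beta}]$. Therefore $a\ge e^{-2K\beta}b$, and

$$U(0)=b-a\le(1-e^{-2K\beta})b\le2K\beta b.\tag{7}$$

Finally, $\log\pi_{ki}$ is an increasing affine function of $z_i$. If $z_i\ge m_k$, it is therefore at least its mean $\sum_l\pi_{kl}\log\pi_{kl}$, which is at least $-\log r_k$ by Jensen's inequality. So $\pi_{ki}\ge1/r_k$ for every term that contributes to $a$. By the Cauchy–Schwarz inequality,

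$$a\le\sum_k\sum_{i\in R_k}\pi_{ki}(z_i-m_k)_+=\frac12\sum_k\sum_{i\in R_k}\pi_{ki}|z_i-m_k|\le\frac12\sqrt{nI(\beta)}.\tag{8}$$

Combining (6)–(8) gives $U(0)\le2K\rho^2\sqrt n\,W$, which is (a).

For (b), assume by symmetry that $\hat\beta>0$, so that $U(0)=\int_0^{\hat\beta}I$. Let $I_-$ and $I_+$ be the minimum and maximum of $I$ on $[0,\hat\beta]$. Integrating (5) gives $I_+-I_-\le2KU(0)$, and $W\ge\gamma$ gives $\hat\beta\ge\gamma/\sqrt{I_+}$. Thus

$$U(0)\ge\frac{\gamma I_-}{\sqrt{I_+}}\ge\gamma\sqrt{I_+}-\frac{2K\gamma U(0)}{\sqrt{I_+}}.$$

Either $U(0)\ge\gamma\sqrt{I_+}$, or the subtracted term is at most $2K\gamma^2$. Since $I_+\ge I(0)$, both cases give (b). ∎

### A.3 Proof of Theorem 2

We apply Hoeffding's inequality once to the whole sample and once within each risk set. The claim is trivial for $x<1$, so let $x\ge1$. With $e=e_j^w$,

$$U^w=\sum_{i=1}^n\delta_i\{z_i-e(X_i)\}-\sum_k\Delta_k,\qquad\Delta_k=\frac{\sum_{i\in R_k}w_i\{z_i-e(X_k)\}}{\sum_{i\in R_k}w_i}.$$

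The first sum has independent terms bounded by $2K$. It is within $2Kx\sqrt n$ of $nu^w$, except with probability $2e^{-x^2/2}$.

Fix a subject $k$, and condition on its data and on the set $R_k$. The other $r_k-1$ members of $R_k$ are independent, each with the law of a subject conditioned on $X\ge t$, where $t=X_k$. By the definition of $e$, their terms in the numerator of $\Delta_k$ have mean zero. Every term, including that of subject $k$, is bounded by $2K\rho$, and the denominator is at least $r_k$. Except with probability $2e^{-x^2/2}$, therefore,

$$|\Delta_k|\le\frac{2K\rho(1+x\sqrt{r_k})}{r_k}\le\frac{4K\rho x}{\sqrt{r_k}}.$$

The $r_k$, $k\in\mathcal D$, are distinct, so $\sum_kr_k^{-1/2}\le2\sqrt n$. A union bound over the $n+1$ exceptional events completes the proof. ∎

### A.4 Proof of Theorem 3

For (a), since $EZ_j=0$,

$$u_j(0)=\operatorname{cov}(Z_j,\delta)-\int_0^\tau\frac{\operatorname{cov}\{Z_j,Y(t)\}}{EY(t)}\,P(X\in dt,\delta=1).$$

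Under (2) and (3) the two contributions have the same sign, so $|u_j(0)|\ge|\operatorname{cov}(Z_j,\delta)|$.

For (b), put $\eta=\boldsymbol\alpha_0^T\mathbf Z$. When $C$ is independent of $\mathbf Z$, $E(\delta\mid\mathbf Z)$ is a nondecreasing function of $\eta$ and $E\{Y(t)\mid\mathbf Z\}$ is a nonincreasing one. Two nondecreasing functions of one random variable have nonnegative covariance. In the first case, apply this fact after replacing $Z_j$ by $E(Z_j\mid\eta)$. In the second, apply it to $E(\delta\mid Z_j)$ and $E\{Y(t)\mid Z_j\}$, which are monotone in opposite directions.

For (c), the population form of (5) gives $-u_j'\ge He^{-2Kc_2}$ within distance $c_2n^{-\kappa}$ of $\beta_{0j}$. Integrate $-u_j'\ge0$ between $0$ and $\beta_{0j}$. ∎

### A.5 Proof of Theorem 4

We verify the hypothesis of Theorem 1(a) for the true relative risk. Let $w=\exp(\boldsymbol\alpha_0^T\mathbf Z+KL)$ and $\rho=e^{2KL}$, so that $1\le w\le\rho$. By (1), conditional independence of censoring, and the definition of $e_j^w$,

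$$u_j^w=e^{-KL}\int_0^\tau E[wY(t)\{Z_j-e_j^w(t)\}]\lambda_0(t)\,dt=0.$$

Fix $j\in\mathcal M$ and take $x=c_0n^{1/2-\kappa}$, so that $10K\rho x\sqrt n=c_1n^{1-\kappa}/(4\rho)$. Apply Theorem 2 to the weights $1$ and $w$. Except with probability $4(n+1)e^{-x^2/2}$,

$$|U_j(0)|\ge\tfrac34c_1n^{1-\kappa},\qquad2\rho|U_j^w|\le\tfrac12c_1n^{1-\kappa}.$$

Theorem 1(a) then gives $W_j\ge15x$. Also $q_n=2\{1-\Phi(\gamma_n)\}\le e^{-\gamma_n^2/2}$, so $\gamma_n^2\le200x^2$ and $j$ is retained. A union bound over $\mathcal M$ proves the first claim. The second follows because $\log n=o(n^{1-2\kappa})$. ∎

### A.6 Proof of Theorem 5

We condition on the outcomes and reduce selection to a tail event for an independent sum. The representation by log-rank scores is classical (Peto and Peto, 1972), as is the linearization of a Studentizing square root (see, for example, Callaert and Veraverbeke, 1981).

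Fix $j\notin\mathcal M$ and put $\epsilon=n^{-1/2}$. The letter $c$ denotes constants depending only on $K$ and the constants in Condition 5. It suffices to show that

$$P(W\ge\gamma)\le2\{1-\Phi(\gamma)\}+c\epsilon\qquad\text{for all }\gamma>0,\tag{9}$$

and then average over $j$ with $\gamma=\gamma_n$. By enlarging $c$ we may assume that $n$ is large. We may also assume $\gamma\le\sqrt{\log n}$, because the left side of (9) decreases in $\gamma$ and $2\{1-\Phi(\sqrt{\log n})\}\le\epsilon$.

*Step 1: conditional moments.* By (1) and Assumption 3, $Z_j$ is independent of $(X,\delta)$. Hence $\beta_{0j}=0$ and $-u'(0)=\sigma^2P(\delta=1)$, where $\sigma^2=EZ_j^2$. In Steps 1 and 2 we condition on all the $(X_i,\delta_i)$. The $z_i$ remain independent, with mean $0$ and variance $\sigma^2$.

Let $\ell_i=\sum_{k:\,i\in R_k}1/r_k$, so that $\sum_i\ell_i=|\mathcal D|$. Then

$$U(0)=\sum_i(\delta_i-\ell_i)z_i,\qquad I(0)=v+Q-B,$$

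where $v=|\mathcal D|\sigma^2$, $Q=\sum_i\ell_i(z_i^2-\sigma^2)$ and $B=\sum_km_k(0)^2$.

Label the subjects so that $X_1\ge\dots\ge X_n$. Then $\ell_i\le\sum_{r=i}^n1/r\le1+\log(n/i)$, whence

$$\sum_i(1+\ell_i)^3\le n\int_0^1(2-\log t)^3\,dt=38n.\tag{10}$$

Expanding the fourth power gives $Em_k(0)^4\le3K^4/r_k^2$. With (10) and the triangle inequality in $L^2$, this yields

$$\|Q\|_2\le c\sqrt n,\qquad\|B\|_2\le c\log n.\tag{11}$$

The terms $z_k-m_k(0)$ are uncorrelated. Indeed, the coefficients of a later term sum to zero and are supported where those of an earlier term are constant. Therefore

$$EU(0)^2=\sigma^2\sum_k(1-1/r_k)\in[v-c\log n,\ v].\tag{12}$$

*Step 2: outcomes with $v\ge hn$, where $h=He^{-4K^2/H}/2$.* Put $S=U(0)/\sqrt v$ and $V=Q/v$. By (11) and Markov's inequality for the squares, $V^2\le\epsilon$ and $B/v\le\epsilon$ except with probability $c\epsilon$. On this event, the inequality $\sqrt{1+y}\ge1+y/2-y^2/2$, valid for $y\ge-1$, gives

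$$\sqrt{I(0)/v}\ge1+V/2-3\epsilon.$$

If also $W\ge\gamma$, Theorem 1(b) shows that one of the two variables $G_\pm=\pm S-\gamma V/2$ is at least $t=\gamma\{1-c(1+\gamma)\epsilon\}$.

Each $G_\pm$ is a sum of independent centered terms, the $i$th bounded by $c(1+\ell_i)\epsilon$. By (10), their third absolute moments sum to at most $c\epsilon$. By (11) and (12), the standard deviation $s$ of $G_\pm$ lies in $[1/2,\,1+c\gamma\epsilon]$. Thus, for large $n$,

$$t/s\ge\gamma-c\gamma(1+\gamma)\epsilon\ge\gamma/2.$$

The Berry–Esseen theorem and the mean value theorem now give

$$P(G_\pm\ge t)\le1-\Phi(\gamma)+c\gamma(1+\gamma)e^{-\gamma^2/8}\epsilon+c\epsilon\le1-\Phi(\gamma)+c\epsilon.$$

Adding the two tails proves (9) conditionally on any outcomes with $v\ge hn$.

*Step 3: outcomes with $v<hn$.* Under (P), we have unconditionally $Ev\ge nH\ge2hn$ and $\operatorname{var}(v)\le nK^4$. Hence $P(v<hn)\le c/n$.

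Under (S), outside its exceptional event, $W\ge\gamma$ implies

$$0<nH|\hat\beta|\le|U(0)|\le\min\left\{2Kn,\ |\hat\beta|e^{2K|\hat\beta|}I(0)\right\},$$

by (5). So $|\hat\beta|\le2K/H$ and $I(0)\ge2hn$. When $v<hn$ this forces $Q\ge hn$, which has conditional probability at most $c/n$ by (11).

In either case $P(W\ge\gamma,\ v<hn)\le c\epsilon$, and (9) follows. ∎

### A.7 Proof of Theorem 6

We choose $\alpha$ so that $u_1(0)=0$, check the hypotheses, and then show that the first covariate is discarded.

*Choice of $\alpha$.* Let $S_\pm$ and $h_\pm$ be the survival and hazard functions of $T$ given $Z_1=\pm1$. Then $h_-=e^{-\alpha}$. Given $Z_1=1$, $T$ is an equal mixture of exponentials with rates $e^{\alpha+1}$ and $e^{\alpha-1}$, so $h_+$ decreases strictly from $e^\alpha\cosh1$. Substitution in the definition of $u_1$ gives

$$u_1(0)=\int_0^\tau g(t)\{h_+(t)-h_-\}\,dt,\qquad g=\frac1{1/S_++1/S_-}.$$

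The function $g$ is positive and strictly decreasing.

At $\alpha=-1$ we have $h_+<1<h_-$, so $u_1(0)<0$. At $\alpha=0$, the inequality $h_+(t)>1$ is equivalent to $(e-1)e^{-et}>(1-e^{-1})e^{-t/e}$, that is, to $t<1/(e-e^{-1})$. This holds on $[0,1/3]$, so $u_1(0)>0$. By continuity, $u_1(0)=0$ for some $\alpha\in(-1,0)$, which does not depend on $n$. Fix this value. Then $\mathcal M=\{1,2\}$ and $\beta_{01}=0$.

*Assumption 2.* The strictly decreasing function $h_+-h_-$ must change sign at some $t_0\in(0,\tau)$. Since $u_1(0)=0$,

$$g(t_0)\int_0^\tau\{h_+(t)-h_-\}\,dt=\int_0^\tau\{g(t_0)-g(t)\}\{h_+(t)-h_-\}\,dt<0.$$

Hence $S_+(\tau)>S_-(\tau)$, and $\operatorname{cov}(Z_1,\delta)=\{S_-(\tau)-S_+(\tau)\}/2<0$. Also

$$\operatorname{cov}(Z_2,\delta)=\tfrac14\{\exp(-\tau e^{\alpha-1})-\exp(-\tau e^{\alpha+1})\}>0.$$

Neither covariance depends on $n$, so (2) holds.

*The other hypotheses.* Assumptions 1 and 3 and Conditions 2–4 are immediate. Condition 1 follows from the Glivenko–Cantelli theorem, since each covariate takes at most three values and $P(X=\tau)>0$.

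For Condition 5, choose $\theta>0$ such that, for every $j$, each of the four events $\{Z_j=z,\delta=d\}$ with $z=\pm1$ and $d=0,1$ has probability at least $2\theta$. This is possible because $(Z_j,\delta)$ has the same law for all $j\ge3$. By Hoeffding's inequality, except with probability $8p_ne^{-\theta^2n/2}$, each of these events occurs for at least $\theta n$ subjects, simultaneously for all $j$.

Censored subjects belong to every risk set. On the event just described we therefore have, for $\beta\ge0$,

$$1-m_k(\beta)\le2e^{-\beta}/\theta,\qquad U_j(\beta)\le-2\theta n+2ne^{-\beta}/\theta.$$

Thus $U_j(b_0)<0$ for $b_0=1+2\log(1/\theta)$, and symmetrically $U_j(-b_0)>0$. For $|\beta|\le b_0$, the probabilities $\pi_{ki}(\beta)$ put mass at least $\theta e^{-2b_0}$ on each of the values $\pm1$, so $v_k(\beta)\ge4\theta^2e^{-4b_0}$. There are at least $2\theta n$ failures. Consequently

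$$|\hat\beta_j|\le b_0,\qquad\inf_{|\beta|\le b_0}I_j(\beta)\ge Hn,\qquad\text{where }H=8\theta^3e^{-4b_0}.\tag{13}$$

The same calculation with probabilities in place of sample proportions gives $|\beta_{0j}|\le b_0$ and $-u_j'\ge H$ on $[-b_0,b_0]$. This proves (P). With (13) and the mean value theorem, it also proves (S), with an exponentially small exceptional probability.

*Failure of screening.* Apply Theorem 2 with $w=1$ and $x=2\sqrt{\log n}$. It gives $|U_1(0)|\le20\sqrt{n\log n}$ with probability tending to one. On the other hand, $\gamma_n\sim\sqrt2\,n^{1/8}$. When (13) holds, Theorem 1(b) shows that retaining the first covariate requires

$$|U_1(0)|\ge\gamma_n\sqrt{Hn}-2\gamma_n^2\sim\sqrt{2H}\,n^{5/8}.$$

The two bounds are incompatible for large $n$. Hence $P(1\in\hat{\mathcal M})\to0$. ∎
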